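# Inverting the Fisher information operator between explicit spaces, without assuming injectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konen (2026) proved that, in a non-linear regression model with injective score, the Fisher information operator is a homeomorphism between two Hilbert spaces that are defined through the operator itself. We determine these spaces, and prove injectivity instead of assuming it, for models whose linearization smooths like a parabolic flow. They are weighted wavelet spaces, and the weights are the masses that the design gives to parabolic boxes at the initial time. For non-degenerate designs, this condition on the weights is necessary and sufficient. The design may be singular, or vanish on most of the domain. The result applies to smooth solutions of non-linear strongly parabolic systems of any order and dimension, including reaction-diffusion and Navier-Stokes equations. For these systems the spaces do not depend on the true parameter, and the two-sided estimate extends to the non-linear forward map.

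## 1 Introduction

### 1.1 Information geometry and its natural spaces

Let $(X_i,Y_i)_{i=1}^N$ be independent observations of the form
$$Y_i=\mathscr G(\theta_0)(X_i)+\varepsilon_i .\tag{1}$$
The $X_i$ have law $\lambda$ on a set $\mathcal X$, called the design. The map $\mathscr G$ sends a subset $\Theta$ of a separable normed space $\mathcal V$ into $L^2_\lambda=L^2(\mathcal X,\mathbb R^p,\lambda)$. The errors are centred, independent of the design, and have a density $q$ with $\sqrt q\in H^1(\mathbb R^p)$ and Fisher information matrix $\mathcal I_\varepsilon$. We assume that $\mathscr G$ has a directional derivative $\mathbb I[h]$ at $\theta_0$ for every $h$ in a subspace $\mathcal V_0\subset\mathcal V$, with $\mathbb I:\mathcal V_0\to L^2_\lambda$ linear and bounded.

Write $\mathbb A$ for the score operator. The LAN norm and the Fisher information operator are
$$\|h\|_{\rm LAN}=\|\mathcal I_\varepsilon^{1/2}\mathbb I[h]\|_{L^2_\lambda},\qquad \mathbb F=\mathbb A^*\mathbb A=\mathbb I^*\mathcal I_\varepsilon\mathbb I .$$
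We regard $\mathbb Fh$ as the linear functional $\langle \mathcal I_\varepsilon\mathbb I[h],\mathbb I[\cdot]\rangle_{L^2_\lambda}$ on $\mathcal V_0$. A functional has positive information exactly when it belongs to the range $R(\mathbb A^*)$. This is due to van der Vaart (1991), and was extended to normed spaces by Pérez-Izquierdo (2026).

Let $\mathcal H$ be the completion of $\mathcal V_0$ for the LAN norm, and $\mathcal S$ the space of functionals on $\mathcal V_0$ that are bounded for this norm. The main result of Konen (2026, Theorem 1.4) is that, *if $\mathbb I$ is injective*, then $\mathbb F:\mathcal H\to\mathcal S$ is a homeomorphism and $R(\mathbb A^*)=\mathcal S$. Two tasks remain in any given model. One has to prove injectivity. To identify $\mathcal H$ and $\mathcal S$, one also needs a two-sided estimate for the LAN norm, and that estimate is equivalent to invertibility between the candidate spaces.

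In data assimilation, these tasks have been carried out for scalar reaction-diffusion equations in dimension at most three and for the two-dimensional Navier-Stokes equations. Nickl (2024) and Konen and Nickl (2025) invert $\mathbb F$ on Sobolev scales under the uniform design. Konen (2026, Section 6) obtains $\mathcal H=H^{-1}$ and $\mathcal S=H^1$ when the design density is bounded above and below, and indicates an extension to other semilinear equations. For sparser designs there are observability inequalities from measurable sets (Apraiz et al. (2014), Wang and Zhang (2026)). These control the terminal state and do not identify $\mathcal H$.

### 1.2 Main contributions

We carry out both tasks for a general class of models and designs. Some structure is needed, because every separable Hilbert space that embeds densely in a Hilbert space $\mathcal V$ is the space $\mathcal S$ of some linear model.

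Let $\Omega=\mathbb R^d/\mathbb Z^d$, $\mathcal X=[0,1]\times\Omega$ and $C^\infty=C^\infty(\Omega,\mathbb R^p)$. Fix a real number $m\ge1$. Let $\mathcal D_j$, $j\ge0$, be the set of dyadic cubes $Q=x_Q+[0,2^{-j})^d$ of $\Omega$, and write $j_Q=j$. The *box* over $Q$ is
$$\widehat Q=[0,2^{-mj_Q}]\times Q .$$

Let $\mathscr A$ be the class of $\mathbb C^p$-valued functions on $\mathbb R^d$ with Fourier transform in $C_c^\infty(\mathbb R^d\setminus\{0\})$. For $\phi\in\mathscr A$ put $\phi_{j,x}=\sum_{n\in\mathbb Z^d}\phi(2^j(\cdot-x+n))$. Let $\psi^e\in\mathscr A$ be the finitely many real Meyer wavelets that generate $L^2(\mathbb R^d,\mathbb R^p)$. For $\alpha=(Q,e)$ set $\psi_\alpha=\psi^e_{j_Q,x_Q}$, and add the $p$ constant unit vectors, attached to $Q=\Omega$. We write $Q_\alpha,j_\alpha,x_\alpha$ for the cube, generation and corner of $\alpha$.

The functions $2^{j_\alpha d/2}\psi_\alpha$ form an orthonormal basis of $L^2(\Omega,\mathbb R^p)$. The distributions on $\Omega$ are the series $h=\sum h_\alpha\psi_\alpha$ whose coefficients grow at most like a power of $2^{j_\alpha}$; see Meyer (1992, Chapter 3).

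Our first condition says that $\mathbb I$ acts on each wavelet locally, and like a constant-coefficient flow at small scales.

**Condition 1.1.**

(i) $\Theta$ and $\mathcal V_0$ are contained in $C^\infty$, and $\mathcal V_0$ contains all the $\phi_{j,x}$ for some non-zero real $\phi\in\mathscr A$.

(ii) $\mathbb I[h]=\sum_\alpha h_\alpha U_\alpha$ on $\mathcal V_0$, where $U_\alpha\in C^1(\mathcal X)$ and $U_\alpha(0,\cdot)=\psi_\alpha$. For every $M$, with $j=j_\alpha$,
$$|U_\alpha|+2^{-mj}|\partial_tU_\alpha|+2^{-j}|\nabla_xU_\alpha|\le C_M\big(1+2^{mj}t+2^j|x-x_\alpha|\big)^{-M}.\tag{2}$$

(iii) For each $z\in\Omega$ there is a matrix $\sigma(z,\xi)$, smooth and positively homogeneous of degree $m$ in $\xi\ne0$, with positive definite Hermitian part, for which the following holds. If $e$ is fixed, $j_\alpha\to\infty$ and $x_\alpha\to z$, then locally uniformly on $[0,\infty)\times\mathbb R^d$,
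$$U_\alpha(2^{-mj_\alpha}t,\,x_\alpha+2^{-j_\alpha}y)\longrightarrow e^{-t\sigma(z,D)}\psi^e(y).$$

By (2), $\mathbb I$ is bounded on $H^s$ for $s\ge d$, so any such space can serve as $\mathcal V$. The series in (ii) also defines $\mathbb I[h]$ at positive times for every distribution $h$.

**Definition 1.2.** Positive numbers $w=(w_Q)$ form an *admissible weight* if, for some $C,\delta>0$:

- (W1) $w_Q\le Cw_R$ whenever the closures of $Q$ and $R$ meet and $|j_Q-j_R|\le1$;
- (W2) $\sum_{R\subset Q,\ j_R=j_Q+k}w_R\le C2^{-2\delta k}w_Q$ for all $Q$ and $k\ge0$.

For $\eta\in\mathbb R$, let $\mathcal H_w^\eta$ and $\mathcal S_w^\eta$ be the spaces of distributions with finite norms
$$\|h\|_{\mathcal H^\eta_w}^2=\sum_\alpha 4^{\eta j_\alpha}w_{Q_\alpha}h_\alpha^2,\qquad \|f\|^2_{\mathcal S_w^\eta}=\sum_\alpha4^{\eta j_\alpha}\frac{\langle f,\psi_\alpha\rangle^2}{w_{Q_\alpha}} .$$

We omit $\eta$ when it is zero. The spaces $\mathcal H_w$ and $\mathcal S_w$ are dual for the $L^2$ pairing. The weight $w_Q=2^{-j_Q(d+2\kappa)}$ is admissible for every $\kappa>0$, and gives $\mathcal H_w=H^{-\kappa}$ and $\mathcal S_w=H^\kappa$.

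If $\lambda(\widehat Q)>0$, extend $\lambda/\lambda(\widehat Q)$ periodically in $x$, and let $\lambda_Q$ be its image under $(t,x)\mapsto(2^{mj_Q}t,2^{j_Q}(x-x_Q))$. A *tangent design* is a non-zero vague limit on $(0,\infty)\times\mathbb R^d$ of measures $\lambda_Q$ with $j_Q\to\infty$.

**Condition 1.3.** If a real-analytic function on $(0,\infty)\times\mathbb R^d$ vanishes almost everywhere for some tangent design, then it vanishes identically on some slice $\{t_0\}\times\mathbb R^d$.

This non-degeneracy condition does not involve $\mathscr G$. It holds automatically in the situations of Corollary 1.5 below, and Example 3.6 shows that it cannot be dropped. Our main result is the following.

**Theorem 1.4.** *Assume Conditions 1.1 and 1.3, and let $w$ be admissible. The following are equivalent.*

*(a) $\lambda(\widehat Q)\asymp w_Q$, uniformly over dyadic cubes.*

*(b) $\|h\|_{\rm LAN}\asymp\|h\|_{\mathcal H_w}$ on $\mathcal V_0$.*

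*(c) $\mathbb F$ extends to a homeomorphism from the closure of $\mathcal V_0$ in $\mathcal H_w$ onto the space $\mathcal S_w|_{\mathcal V_0}$ of restrictions to $\mathcal V_0$, with its quotient norm.*

*When they hold, $\mathbb I$ is injective on all distributions, the spaces in (c) are $\mathcal H$ and $\mathcal S$, and $R(\mathbb A^*)=\mathcal S_w|_{\mathcal V_0}$. If in addition $\mathcal V_0=C^\infty$, then*
$$\langle f,\mathbb F^{-1}f\rangle\asymp\sum_\alpha\frac{\langle f,\psi_\alpha\rangle^2}{\lambda(\widehat Q_\alpha)},\qquad f\in\mathcal S_w,\tag{3}$$
*and $\mathbb F:\mathcal H_w^\eta\to\mathcal S_w^\eta$ is a homeomorphism for all sufficiently small $|\eta|$.*

**Corollary 1.5.** *Assume Condition 1.1.*

*(i) Let $\lambda$ be any probability measure that is doubling for the metric $|t-t'|^{1/m}+|x-x'|$. Then $w_Q=\lambda(\widehat Q)$ is admissible, and all the statements in Theorem 1.4 hold.*

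*(ii) Let $\lambda\le\nu\otimes dx$, where $\nu([0,t])\asymp t^{2\kappa/m}$ for $0<t\le1$ and some $\kappa>0$. Then (c) holds with $\mathcal H_w=H^{-\kappa}$ and $\mathcal S_w=H^\kappa$ if and only if*
$$\inf_Q\,2^{j_Q(d+2\kappa)}\lambda(\widehat Q)>0 .\tag{4}$$

For example, let $m=2$ and let $\lambda$ have a bounded density. Then the natural spaces are those given by $H^{-1}$ and $H^1$ *exactly when* the averages of the density over the boxes $\widehat Q$ are bounded below. Such a design can be carried by a closed nowhere dense set of arbitrarily small volume. Part (ii) also covers snapshots taken at a geometric sequence of times. Theorem 3.5 treats partially observed systems, where injectivity can fail.

The closest results in analysis are those of Luecking (1981, 1983, 2000) on dominating sets and sampling measures for holomorphic and harmonic Bergman spaces. From that theory we borrow the selection of a good base point by averaging, and the use of weak limits, which goes back to Beurling (1989). Here analyticity is available only after a blow-up, and the blow-up also yields injectivity, so no unique continuation theorem is needed for $\mathbb I$. Our upper bound is an almost-orthogonality estimate in the manner of Frazier and Jawerth (1990). See Zhai (2009) for Carleson-type upper bounds for fractional heat equations.

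### 1.3 Data assimilation in non-linear parabolic systems

Let $S^r_{1,0}$ be the Hörmander class of $p\times p$ symbols of order $r$ that are periodic in $x$. We call a real operator $A(t)=a(t,x,D)$ *strongly parabolic of order $m$* if:

- $a\in C^\infty([0,1];S^m_{1,0})$;
- the Hermitian part of $a$ is at least $c|\xi|^m-C$, for some $c,C>0$;
- the limit $\sigma(x,\xi)=\lim_{r\to\infty}r^{-m}a(0,x,r\xi)$ exists for $\xi\neq0$.

**Condition 1.6.** The space $\mathcal V_0$ is closed in $C^\infty$ and satisfies Condition 1.1(i), and $\Theta$ is open in $\mathcal V_0$. We have $\mathscr G(\theta)=u_\theta\in C^\infty(\mathcal X)$ with $u_\theta(0)=\theta$. For all $\theta,\theta'\in\Theta$,
$$(\partial_t+A_{\theta,\theta'})(u_\theta-u_{\theta'})=0,$$
where $A_{\theta,\theta'}$ is strongly parabolic of order $m$ and its symbol depends continuously on $(\theta,\theta')$.

Section 5.3 checks this for semilinear, quasi-linear and fully non-linear systems, and for the Navier-Stokes equations. Below, $\Pi$ is either the identity or the Leray projection onto divergence-free fields of mean zero.

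**Theorem 1.7.** *Assume Condition 1.6.*

*(i) Condition 1.1 holds at every $\theta_0\in\Theta$.*

*(ii) Assume Condition 1.3 and that $w_Q=\lambda(\widehat Q)$ is admissible. Then the constants in Theorem 1.4(b) are uniform for $\theta_0$ in any compact subset of $\Theta$. Uniformly for $\theta,\theta'$ in such a set,*
$$\|\mathscr G(\theta)-\mathscr G(\theta')\|_{L^2_\lambda}\asymp\|\theta-\theta'\|_{\mathcal H_w}.$$

*(iii) Let $\mathcal V_0=\Pi C^\infty$ and $d\lambda=t^{2\kappa/m-1}\varrho(t,x)\,dt\,dx$, where $\kappa>0$, $\varrho\ge0$ is smooth and $\varrho(0,\cdot)>0$. Then the information operator is a homeomorphism $\Pi H^s\to\Pi H^{s+2\kappa}$ for every $s\in\mathbb R$.*

Condition 1.6 concerns smooth solutions. Konen's Navier-Stokes example allows $\theta_0\in H^2$, and we do not treat that low regularity.

## 2 LAN expansion

We use Proposition 1.2 of Konen (2026). It states that, under the assumptions of Section 1.1, the matrix $\mathcal I_\varepsilon$ is positive definite, the model is differentiable in quadratic mean with $\mathbb A^*\mathbb A=\mathbb I^*\mathcal I_\varepsilon\mathbb I$, and it is LAN along $\mathcal V_0$. In particular,
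$$\|\mathbb Ah\|_{L^2(P_{\theta_0})}=\|h\|_{\rm LAN}\asymp\|\mathbb I[h]\|_{L^2_\lambda}.$$

If $\mathbb I$ has a kernel, let $\mathcal H$ be the completion of $\mathcal V_0/\ker\mathbb I$. The abstract part of the theory is unchanged, and we claim no novelty for it. The quotient appears in Pérez-Izquierdo (2026), and the construction parallels the Hilbert uniqueness method of Lions (1988).

**Proposition 2.1.** *In every model of Section 1.1, $\mathbb F$ extends to an isometry of $\mathcal H$ onto $\mathcal S$, and $R(\mathbb A^*)=\mathcal S$.*

*Proof of Proposition 2.1.* The space $\mathcal S$ is the dual of $\mathcal H$, and $\mathbb F$ is the Riesz map. The score extends isometrically to $\mathcal H$, so $R(\mathbb A^*)\subset\mathcal S$. Conversely, each element of $\mathcal S$ equals $\mathbb Fh=\mathbb A^*(\mathbb Ah)$ for some $h\in\mathcal H$. ∎

## 3 Inverting the Fisher information operator

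In this section Condition 1.1 holds and $w$ is admissible. Set
$$[h]_Q=\max_{Q_\alpha=Q}|h_\alpha|,\qquad P_jh=\sum_{j_\alpha<j}h_\alpha\psi_\alpha,\qquad \rho(Q,R)=2^{(j_R-j_Q)_+}\big(1+2^{j_Q\wedge j_R}|x_Q-x_R|\big).$$
The sets $W_Q=(2^{-m(j_Q+1)},2^{-mj_Q}]\times Q$ partition $(0,1]\times\Omega$. Applying (W1) along the ancestors of $Q$ and $R$ until they touch gives, for some $\tau>0$,
$$w_R\lesssim 2^{\tau|j_Q-j_R|}\big(1+2^{j_Q\wedge j_R}|x_Q-x_R|\big)^\tau w_Q .\tag{5}$$

### 3.1 Extension to the natural domain

Put $M_0=\tau+d+2\delta+1$ and
$$\Phi_Q=\big(1+2^{mj_Q}t+2^{j_Q}|x-x_Q|\big)^{-M_0},\qquad F_j[h]=\sum_{Q\in\mathcal D_j}[h]_Q\Phi_Q,\qquad |h|_j^2=\sum_{Q\in\mathcal D_j}w_Q[h]_Q^2 .$$

**Lemma 3.1.** *Suppose that $\lambda(\widehat Q)\lesssim w_Q$. Then $\lambda(\{0\}\times\Omega)=0$, $\int\Phi_Q\,d\lambda\lesssim w_Q$, and*
$$\int F_j[h]F_l[g]\,d\lambda\lesssim2^{-\delta|j-l|/2}|h|_j|g|_l .\tag{6}$$
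*Consequently $\|\mathbb I[h]\|_{L^2_\lambda}\lesssim\|\sum_jF_j[h]\|_{L^2_\lambda}\lesssim\|h\|_{\mathcal H_w}$ on $\mathcal H_w$.*

*Proof of Lemma 3.1.* By (W2), $\lambda(\{0\}\times\Omega)\lesssim\sum_{Q\in\mathcal D_k}w_Q\to0$. Let $\Sigma_i=\bigcup_{R\in\mathcal D_i}W_R$. We claim that, for $Q\in\mathcal D_j$,
$$\int_{\Sigma_i}\Phi_Q\,d\lambda\lesssim2^{-2\delta|i-j|}w_Q .\tag{7}$$
If $i\ge j$, then (W2) gives $\lambda(\Sigma_i\cap\widehat R)\lesssim2^{-2\delta(i-j)}w_R$ for $R\in\mathcal D_j$. On $\widehat R$ we have $\Phi_Q\lesssim(1+2^j|x_R-x_Q|)^{-M_0}$. Summing over $R$ with (5) proves (7). If $i<j$, then on $W_R$ with $R\in\mathcal D_i$ we have
$$\Phi_Q\lesssim2^{-M_0(j-i)}(1+2^i|x_R-x_Q|)^{-M_0},$$
and (7) follows from $\lambda(W_R)\lesssim w_R$ and (5).

Summing (7) over $i$ bounds $\int\Phi_Q\,d\lambda$. Since $\sum_{Q\in\mathcal D_j}\Phi_Q\lesssim1$, the Cauchy-Schwarz inequality and (7) give $\|F_j[h]\|_{L^2(\Sigma_i,\lambda)}\lesssim2^{-\delta|i-j|}|h|_j$. Multiplying two such bounds and summing over $i$ gives (6). The last assertion follows from (2), (6) and Young's inequality for sequences. ∎

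### 3.2 Blow-up at the initial time

Consider distributions $h^n$ and cubes $Q_n$, with corners $x_n$ and generations $j_n\to\infty$. Suppose that, for some constants $C_0$ and $L\geq0$,
$$[h^n]_R\le C_0\,\rho(Q_n,R)^L\ \text{ for all }R,\qquad 1\le|P_{j_n}h^n(x_n)|+[h^n]_{Q_n}\le C_0 .\tag{8}$$
Define $u_n(t,y)=\mathbb I[h^n](2^{-mj_n}t,\,x_n+2^{-j_n}y)$.

**Lemma 3.2.** *Along a subsequence, $u_n$ converges locally uniformly on $(0,\infty)\times\mathbb R^d$ to a real-analytic function $u$. This function does not vanish identically on any slice $\{t_0\}\times\mathbb R^d$.*

*Proof of Lemma 3.2.* **Convergence.** Since $U_\alpha(0,\cdot)=\psi_\alpha$,
$$u_n(t,y)=P_{j_n}h^n(x_n)+\sum_\alpha h^n_\alpha\Big(U_\alpha(2^{-mj_n}t,x_n+2^{-j_n}y)-\mathbf 1_{j_\alpha<j_n}U_\alpha(0,x_n)\Big).\tag{9}$$
Let $t$ range over a compact subset of $(0,\infty)$. Write $k=j_\alpha-j_n$ and $r_\alpha(s)=1+2^{j_\alpha}|x_n+2^{-j_n}sy-x_\alpha|$. By (8) and the triangle inequality,
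$$|h^n_\alpha|\le C_0\,2^{Lk_+}(1+|y|)^Lr_\alpha(s)^L,\qquad 0\le s\le1 .$$
For $k\ge0$, (2) bounds the bracket in (9) by $C2^{-Mk}r_\alpha(1)^{-M}$. For $k<0$, we integrate the derivative bounds in (2) along a segment, which bounds it by $C2^k(1+|y|)\int_0^1r_\alpha(s)^{-M}ds$. Take $M=L+d+2$. For a given $k$, the absolute values of the terms of (9) then sum to at most
$$C2^{-|k|}(1+|y|)^{L+1},\tag{10}$$
uniformly in $n$. For fixed $k$ and bounded $y$, the terms with $2^{j_n}|x_\alpha-x_n|>r$ contribute $O(1/r)$, again uniformly in $n$.

Relabel $\alpha$ by $\beta=(k,y_\beta,e)$, where $y_\beta=2^{j_n}(x_\alpha-x_n)$ and the difference is taken in $[-\frac12,\frac12)^d$. The constant basis functions have $k=-j_n$ and are negligible by (10). For $k\ge0$ we have $y_\beta\in2^{-k}\mathbb Z^d$. For $k<0$, the points $y_\beta$ lie in one of the finitely many cosets of $2^{-k}\mathbb Z^d$ in $\mathbb Z^d$.

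By a diagonal extraction we may assume that this coset is eventually constant for each $k$. We may also assume that $x_n\to z$, that $P_{j_n}h^n(x_n)\to c$, and that the coefficient labelled $\beta$ tends to a limit $g_\beta$. By (8),
$$|c|+\max_e|g_{(0,0,e)}|\ge1 .\tag{11}$$
Put $\psi_\beta=\psi^e(2^k(\cdot-y_\beta))$ and $V_\beta(t,\cdot)=e^{-t\sigma(z,D)}\psi_\beta$. The $\psi_\beta$ are orthogonal in $L^2(\mathbb R^d)$, because any two of them come from two members of Meyer's basis by a common affine change of variable. Condition 1.1(iii) and the tail bounds show that $u_n$ converges locally uniformly to
$$u(t,y)=c+\sum_\beta g_\beta\big(V_\beta(t,y)-\mathbf 1_{k<0}V_\beta(0,0)\big).\tag{12}$$
This series inherits (10), and $|g_\beta|\le C_0\,2^{Lk_+}(1+2^{k\wedge0}|y_\beta|)^L$.

**Analyticity.** We have $V_\beta(t,y)=V^e(2^{mk}t,2^k(y-y_\beta))$, where
$$V^e(t,y)=(2\pi)^{-d}\int e^{iy\cdot\xi}e^{-t\sigma(z,\xi)}\widehat{\psi^e}(\xi)\,d\xi$$
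is entire. For small $\epsilon>0$ and $|\operatorname{Im}t|\le\epsilon\operatorname{Re}t$, the Hermitian part of $t\sigma$ is bounded below by a positive multiple of $\operatorname{Re}t$ on the support of $\widehat{\psi^e}$. Integration by parts gives
$$|V^e|+|\nabla_{t,y}V^e|\le C_M\,e^{-c_1\operatorname{Re}t+c_2|\operatorname{Im}y|}(1+|y|)^{-M},$$
with $c_1,c_2>0$ independent of $M$.

Take $\epsilon\le c_1/(2c_2)$, and consider the complex domain $|\operatorname{Im}t|+|\operatorname{Im}y|<\epsilon\operatorname{Re}t$. Because $m\ge1$, the terms of (12) with $k\ge0$ carry the factor $\exp(-c_12^{k-1}\operatorname{Re}t)$ there. By the gradient bound, the terms with a given $k<0$ sum to $O(2^k)$ on compact subsets. The series therefore converges normally on this domain, and $u$ is real-analytic.

**Non-vanishing.** Functions in $\mathscr A$ have integral zero, so (10) gives
$$\langle u(t,\cdot),\chi\rangle=\sum_\beta g_\beta\langle V_\beta(t,\cdot),\chi\rangle,\qquad\chi\in\mathscr A .\tag{13}$$
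Suppose that $u(t_0,\cdot)=0$. Taking $\chi=e^{t_0\sigma(z,D)^*}\psi_\beta$ gives $g_\beta\|\psi_\beta\|^2_{L^2}=0$ for every $\beta$. Then $u\equiv c$, so $c=0$. This contradicts (11). ∎

**Lemma 3.3.** *Assume (a) of Theorem 1.4. Then a subsequence of $\lambda_{Q_n}$ converges to a tangent design. If Condition 1.3 also holds, then $\int_\Gamma|u_n|^2d\lambda_{Q_n}$ cannot tend to zero for every compact set $\Gamma\subset(0,\infty)\times\mathbb R^d$.*

*Proof of Lemma 3.3.* For large $n$, the set $\Gamma$ is covered by boundedly many rescaled sets $W_R$, with $|j_R-j_n|$ and $\rho(Q_n,R)$ bounded. By (a) and (5), $\lambda_{Q_n}(\Gamma)$ is bounded. By (a) and (W2),
$$\lambda_{Q_n}\big([2^{-mk},1]\times[0,1]^d\big)\ge1-C2^{-2\delta k}\ge\tfrac12$$
for a fixed large $k$. Hence a subsequence converges vaguely to some $\mu\ne0$. If all the integrals tended to zero, the function $|u|^2$ from Lemma 3.2 would vanish $\mu$-almost everywhere. By Condition 1.3 it would vanish on a slice, which Lemma 3.2 excludes. ∎

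### 3.3 Injectivity and invertibility

**Proposition 3.4.** *Assume Condition 1.3 and (a) of Theorem 1.4.*

*(i) If $h$ is a distribution and $\mathbb I[h]=0$ $\lambda$-almost everywhere, then $h=0$.*

*(ii) $\|h\|_{\mathcal H_w}\lesssim\|\mathbb I[h]\|_{L^2_\lambda}$ for all $h\in\mathcal H_w$.*

*Proof of Proposition 3.4.* (i) Put $\omega_j=\max_{Q\in\mathcal D_j}\big(|P_jh(x_Q)|+[h]_Q\big)$. Then $2^{-Lj}\omega_j\to0$ for some $L>0$. If $\omega_j\to0$, then
$$\|P_jh\|_\infty\le\omega_j+C\sum_{i<j}2^{i-j}\omega_i\longrightarrow0,$$
and so $h=0$. Otherwise, we claim that there are $j_n\to\infty$ with $\omega_{j_n}>0$ and
$$\omega_i\le C_0\,2^{L(i-j_n)_+}\omega_{j_n}\quad\text{for all }i .$$
If $(\omega_j)$ is bounded, take a subsequence that is bounded away from zero. If it is unbounded, there are infinitely many record indices, meaning indices $j$ with $\omega_j=\max_{i\le j}\omega_i$. Let $j_n$ maximize $2^{-Lj}\omega_j$ among the records $j\ge n$. The claim is clear for $i\le j_n$. For $i>j_n$, the last record $i'\le i$ satisfies $\omega_i\le\omega_{i'}\le2^{L(i'-j_n)}\omega_{j_n}$. This proves the claim.

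Let $h^n=h/\omega_{j_n}$, and let $Q_n$ attain the maximum defining $\omega_{j_n}$. Then (8) holds, and $u_n=0$ almost everywhere for $\lambda_{Q_n}$. This contradicts Lemma 3.3.

(ii) Set $L=\tau+d+1$ and
$$K(Q,R)=\frac{w_Q}{w_R}\,2^{\delta(j_Q-j_R)_+}\rho(Q,R)^{-2L}.$$
We first show that
$$\sup_R\sum_QK(Q,R)<\infty .\tag{14}$$
For $j_Q=j_R-k$ with $k\ge0$, (5) gives $K\lesssim\rho^{\tau-2L}$, so this generation contributes $O(2^{-k})$. For $j_Q=j_R+k$, group the cubes $Q$ by their ancestor $R'\in\mathcal D_{j_R}$. By (W2) and (5), this generation contributes at most
$$C2^{\delta k}2^{-2\delta k}\sum_{R'}\frac{w_{R'}}{w_R}\big(1+2^{j_R}|x_{R'}-x_R|\big)^{-2L}\lesssim2^{-\delta k}.$$
This proves (14).

Suppose that (ii) fails. Then there are non-zero $h^n\in\mathcal H_w$ with $\|\mathbb I[h^n]\|_{L^2_\lambda}\le n^{-1}\|h^n\|_{\mathcal H_w}$. Let $\mathcal E^n_R=\int_{W_R}|\mathbb I[h^n]|^2d\lambda$. By (14),
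$$\sum_Q\sum_RK(Q,R)\big(w_R[h^n]_R^2+n^2\mathcal E_R^n\big)\le C\sum_Qw_Q[h^n]_Q^2<\infty .$$
Hence there is a cube $Q_n$ with $[h^n]_{Q_n}>0$ for which the inner sum is at most $2Cw_{Q_n}[h^n]^2_{Q_n}$. Write $j_n,x_n$ for its generation and corner, and normalize $h^n$ so that $[h^n]_{Q_n}=1$. Each term of the inner sum obeys the same bound, so for all $R$,
$$[h^n]_R\lesssim2^{-\delta(j_n-j_R)_+/2}\rho(Q_n,R)^L,\qquad\mathcal E_R^n\lesssim n^{-2}w_R\,\rho(Q_n,R)^{2L}.\tag{15}$$
After passing to a subsequence, there are two cases.

*Case 1: $j_n\to\infty$.* The first bound in (15) and the decay of the wavelets give
$$|P_{j_n}h^n(x_n)|\lesssim\sum_{i<j_n}2^{-\delta(j_n-i)/2}\lesssim1 .$$
So (8) holds. The second bound, with (a), (5) and the covering used in Lemma 3.3, gives $\int_\Gamma|u_n|^2d\lambda_{Q_n}\le C_\Gamma n^{-2}$. This contradicts Lemma 3.3.

*Case 2: $Q_n=Q$ is constant.* Then $[h^n]_R\lesssim2^{Lj_R}$. Along a subsequence, the coefficients converge to those of a distribution $h$ with $[h]_Q=1$. By (2), $\mathbb I[h^n]\to\mathbb I[h]$ uniformly on each $W_R$. By (15), $\mathbb I[h]=0$ $\lambda$-almost everywhere. This contradicts (i). ∎

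### 3.4 Proofs of Theorem 1.4 and Corollary 1.5

*Proof of Theorem 1.4.* Lemma 3.1 and Proposition 3.4 show that (a) implies (b), and also injectivity on distributions. By the Hahn-Banach theorem, the second space in (c) is the dual of the first. A non-negative symmetric form defines a homeomorphism of a Hilbert space onto its dual exactly when it is bounded and coercive. So (b) and (c) are equivalent.

We now deduce (a) from (b); this step does not use Condition 1.3. Take $\phi$ from Condition 1.1(i), translated so that $\phi(0)\ne0$. The wavelet coefficients of $\phi_{j,x}$ vanish unless $|j_\alpha-j|\le C$, and are bounded by $C_M(1+2^j|x_\alpha-x|)^{-M}$. For large $j$, their squares sum to a quantity comparable to $2^{jd}\|\phi_{j,x}\|_{L^2}^2\asymp1$. Hence, by (5),
$$\|\phi_{j,x}\|^2_{\mathcal H_w}\asymp w_Q\qquad(x\in Q\in\mathcal D_j,\ j\text{ large}).\tag{16}$$
The same coefficient bounds show that $\mathbb I[\phi_{j,x}]$ satisfies (2) with centre $x$. Its value at $(0,x)$ tends to $\phi(0)$ as $j\to\infty$.

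By the derivative bounds, there is a fixed $k$ such that $|\mathbb I[\phi_{j,x_Q}]|\ge|\phi(0)|/2$ on $\widehat Q$ for all $Q\in\mathcal D_{j+k}$ and large $j$. Then (b), (16) and (W1) give $\lambda(\widehat Q)\lesssim w_Q$. The finitely many remaining cubes only affect the constant.

For the reverse inequality, let $x$ be the centre of $Q\in\mathcal D_j$. Let $R\in\mathcal D_{j+k}$ have corner $x$, where $k$ is now large. Outside $\widehat Q$ we have $|\mathbb I[\phi_{j+k,x}]|^2\le C2^{-k}\Phi_R$. By (b), (16) and Lemma 3.1,
$$c\,w_R\le\|\mathbb I[\phi_{j+k,x}]\|^2_{L^2_\lambda}\le C\lambda(\widehat Q)+C2^{-k}w_R,$$
with constants independent of $k$. Fixing $k$ large gives $\lambda(\widehat Q)\gtrsim w_R\gtrsim w_Q$. This proves (a).

The identification of $\mathcal H$, $\mathcal S$ and $R(\mathbb A^*)$, and formula (3), follow from (a), (b) and Proposition 2.1.

Finally, let $\mathcal V_0=C^\infty$. By (c), the matrix
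$$(w_{Q_\alpha}w_{Q_{\alpha'}})^{-1/2}\langle\mathcal I_\varepsilon U_\alpha,U_{\alpha'}\rangle_{L^2_\lambda}$$
is invertible on $\ell^2$. By (6), its block between generations $j$ and $l$ has norm $O(2^{-\delta|j-l|/2})$. The matrix of $\mathbb F:\mathcal H_w^\eta\to\mathcal S_w^\eta$ is obtained by multiplying that block by $2^{\eta(j-l)}$, as in the conjugation argument of Combes and Thomas (1973). The two matrices differ in norm by at most
$$C\sum_{k\in\mathbb Z}|2^{\eta k}-1|\,2^{-\delta|k|/2},$$
which tends to zero with $\eta$. Invertibility therefore persists for small $|\eta|$. ∎

*Proof of Corollary 1.5.* (i) Each of $W_Q$ and $\widehat Q$ contains a ball, and is contained in a ball, of radius comparable to $2^{-j_Q}$. Doubling gives (W1), and also $\lambda(W_Q)\ge c\lambda(\widehat Q)$. The boxes over the children of $Q$ partition $\widehat Q\setminus W_Q$, so their total mass is at most $(1-c)\lambda(\widehat Q)$. Iterating gives (W2). Doubling also bounds below, uniformly for large $j_Q$, the $\lambda_Q$-mass of any fixed closed ball in $(0,\infty)\times\mathbb R^d$. So tangent designs have full support, and Condition 1.3 holds.

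(ii) Necessity is the implication from (c) to (a), which did not use Condition 1.3. Conversely, assume (4), so that (a) holds. Then $\lambda_Q\le C\nu_{j_Q}\otimes dy$, where $\nu_j$ is the image of $2^{2\kappa j}\nu$ under $t\mapsto2^{mj}t$. The measures $\nu_j$ are locally uniformly bounded. Every tangent design $\mu$ is therefore dominated by $\nu_\infty\otimes dy$ for some Radon measure $\nu_\infty$.

If an analytic function vanishes $\mu$-almost everywhere, Fubini's theorem gives a slice on which its zero set has positive Lebesgue measure. The function then vanishes on that whole slice. Thus Condition 1.3 holds, and Theorem 1.4 applies. ∎

### 3.5 Non-injective scores

Suppose that only $\mathsf C\mathscr G(\theta_0)(X_i)+\varepsilon_i$ is observed, where $\mathsf C$ is a real $p'\times p$ matrix and the errors are $\mathbb R^{p'}$-valued. The linearization is then $\mathsf C\mathbb I$. We use Kalman's rank condition, which also appears in the observability of coupled parabolic systems (Chen and Le Balc'h (2026)):
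$$\bigcap_{k=0}^{p-1}\ker\mathsf C\sigma(z,\xi)^k=\{0\}\qquad(z\in\Omega,\ \xi\ne0).\tag{17}$$

**Theorem 3.5.** *Let $\mathcal V_0=C^\infty$, and assume (17) and $\lambda(\widehat Q)\asymp w_Q$. Suppose that no tangent design is carried by the zero set of a non-zero real-analytic function. Then the kernel $\mathcal K$ of $\mathsf C\mathbb I$ in $\mathcal H_w$ is finite-dimensional. The information operator of the partially observed model is a homeomorphism from $\mathcal H_w/\mathcal K$ onto*
$$R(\mathbb A^*)=\{f\in\mathcal S_w:\ \langle f,h\rangle=0\text{ for all }h\in\mathcal K\}.$$

The design assumptions hold for every doubling design. For an example of (17), take a reaction-diffusion system with distinct diffusivities in which only the total concentration is measured. Then (17) is the invertibility of a Vandermonde matrix. If there is no reaction, the constant vectors with sum zero belong to $\mathcal K$, so the score is not injective.

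*Proof of Theorem 3.5.* We show that, for some $n$, $\mathsf C\mathbb I$ is bounded below on $\{h\in\mathcal H_w:P_nh=0\}$. This subspace has finite codimension, so $\mathsf C\mathbb I$ then has closed range and finite-dimensional kernel. The LAN seminorm is thus equivalent to the distance to $\mathcal K$, and Proposition 2.1 gives the result.

Suppose instead that there are $h^n\ne0$ with $P_nh^n=0$ and $\|\mathsf C\mathbb I[h^n]\|_{L^2_\lambda}\le n^{-1}\|h^n\|_{\mathcal H_w}$. Repeat the selection leading to (15), with $\mathsf C\mathbb I$ in the definition of $\mathcal E_R^n$. Since $[h^n]_{Q_n}=1$, we have $j_n\ge n$. As in Case 1, we obtain a limit (12) in which some $g_\beta\ne0$, and $\mathsf Cu$ vanishes almost everywhere for a tangent design. Hence $\mathsf Cu\equiv0$.

By (17), the matrix
$$\mathsf G(\xi)=\int_1^2e^{-t\sigma(z,\xi)^*}\mathsf C^T\mathsf C\,e^{-t\sigma(z,\xi)}\,dt$$
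is invertible for $\xi\ne0$. Apply (13) with $\chi=\mathsf C^T\mathsf C\,e^{-t\sigma(z,D)}\mathsf G(D)^{-1}\psi_\beta$, and integrate over $t\in[1,2]$. The bound (10) justifies exchanging the sum and the integral. This gives $g_\beta\|\psi_\beta\|^2_{L^2}=0$, a contradiction. ∎

**Example 3.6.** Condition 1.3 cannot be removed from Theorem 1.4. Let $d=p=1$, $m=2$ and $\mathbb I[h]=e^{t\Delta}h$. For $b=2^n$, put
$$h=\sum_{l\ge0}b^{l/2}\cos(2\pi b^lx)\in H^{-1}.$$
At time $t_l=b^{-2l}$, the $l$-th term has amplitude $b^{l/2}e^{-4\pi^2}$. The other amplitudes sum to at most
$$b^{l/2}\Big((\sqrt b-1)^{-1}+\sum_{i\ge1}b^{i/2}e^{-4\pi^2b^{2i}}\Big),$$
which is smaller when $n$ is large. Hence $\mathbb I[h](t_l,\cdot)$ has a zero $z_Q$ in every $Q\in\mathcal D_{nl}$.

Let $\lambda$ be proportional to $\sum_l\sum_{Q\in\mathcal D_{nl}}b^{-3l}\delta_{(t_l,z_Q)}$. Then $\lambda(\widehat Q)\asymp2^{-3j_Q}$, so (a) holds with $\mathcal H_w=H^{-1}$. But $\mathbb I[h]=0$ $\lambda$-almost everywhere, so (b) fails for $\mathcal V_0=C^\infty$. Note that $\mathbb I$ is injective on $C^\infty$ here, because the atoms accumulate at every point of $\{0\}\times\Omega$. Injectivity on the tangent space is therefore no substitute for Condition 1.3.

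## 4 The optimal Gaussian process and the minimax lower bound

The efficient Gaussian process is $G=\sum_k\gamma_kh_k$, where the $\gamma_k$ are independent standard normal variables and $(h_k)\subset\mathcal V_0$ is an orthonormal basis of $\mathcal H$. For a distribution $f$, the local asymptotic minimax risk for estimating $\langle f,\theta\rangle$ is
$$\mathscr R(f)=\inf_{(T_N)}\ \sup_{J\subset\mathcal V_0\text{ finite}}\ \liminf_{N\to\infty}\ \max_{h\in J}\ N\,E^N_{\theta_0+h/\sqrt N}\big|T_N-\langle f,\theta_0+h/\sqrt N\rangle\big|^2,$$
where the infimum is over sequences of estimators.

**Corollary 4.1.** *Assume Conditions 1.1 and 1.3 with $\mathcal V_0=C^\infty$, and let $w_Q=\lambda(\widehat Q)$ be admissible.*

*(i) $G$ converges almost surely in $H^{-s}$ if and only if $\sum_Q2^{-j_Q(d+2s)}/\lambda(\widehat Q)<\infty$.*

*(ii) $\mathscr R(f)\gtrsim\sum_\alpha\langle f,\psi_\alpha\rangle^2/\lambda(\widehat Q_\alpha)$. In particular, the risk is infinite when the sum diverges.*

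*Proof of Corollary 4.1.* (i) The series converges almost surely exactly when $\sum\|h_k\|^2_{H^{-s}}<\infty$. This means that $\mathcal H\subset H^{-s}$ with a Hilbert-Schmidt inclusion. That property is unchanged under an equivalent Hilbert norm, so we may test it on the orthonormal basis $w_{Q_\alpha}^{-1/2}\psi_\alpha$ of $\mathcal H_w$. It remains to use $\|\psi_\alpha\|^2_{H^{-s}}\asymp2^{-j_\alpha(d+2s)}$.

(ii) Take $\mathcal V=H^r$, with $r\geq d$ so large that $f$ is continuous on it. For injective $\mathbb I$, Proposition 5.7 of Konen (2026) states that $\mathscr R(f)\ge\|f\|^2_{\mathcal S}$ if $f\in\mathcal S$, and that $\mathscr R(f)=\infty$ otherwise. Now apply Theorem 1.4. ∎

## 5 Application to data assimilation for non-linear parabolic PDEs

### 5.1 Linear parabolic systems

We use the standard symbol calculus (Taylor (2011, Chapter 7)). Let $A$ be strongly parabolic. Gårding's inequality gives, for every $s\in\mathbb R$,
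$$\|U(t)\|_{H^s}\le C_s\Big(\|U(0)\|_{H^s}+\int_0^t\|(\partial_t+A)U(t')\|_{H^s}\,dt'\Big).\tag{18}$$
The Cauchy problem $(\partial_t+A)U=0$, $U(0)=h$, is well posed in every $H^s$. We write its solution as $U(t)=E(t)h$.

**Proposition 5.1.** *The operator $E$ satisfies parts (ii) and (iii) of Condition 1.1, with $U_\alpha=E\psi_\alpha$. The constants in (2) are locally uniform in the symbol $a$.*

*Proof of Proposition 5.1.* We use the classical parametrix for parabolic equations; compare Treves (1980, Chapter III). Let $\mathcal P^r$ be the class of symbols $b(t,x,\xi)$, continuous in $t$, such that for all multi-indices $\gamma,\gamma'$ and all $M$,
$$|\partial_\xi^\gamma\partial_x^{\gamma'}b|\le C\langle\xi\rangle^{r-|\gamma|}(1+t\langle\xi\rangle^m)^{-M}.$$
Equivalently, $t^Mb$ is bounded in $S_{1,0}^{r-mM}$ for each $M$. Writing $\#$ for composition of symbols, the calculus therefore gives $a\#b-ab\in\mathcal P^{r+m-1}$ for $b\in\mathcal P^r$.

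The propagator of the matrix equation $\partial_tb+ab=0$ from $t'$ to $t$ has norm at most $Ce^{-c(t-t')\Lambda}$, where $\Lambda=\langle\xi\rangle^m$. Moreover,
$$\int_0^te^{-c(t-t')\Lambda}\Lambda(1+t'\Lambda)^{-M}dt'\lesssim(1+t\Lambda)^{-M}.$$
Duhamel's formula and induction on $|\gamma|+|\gamma'|$ give two facts. The solution $b_0$ with $b_0(0)=\mathrm{Id}$ lies in $\mathcal P^0$. For $f\in\mathcal P^{r+m}$, the solution of $\partial_tb+ab=f$ with $b(0)=0$ lies in $\mathcal P^r$.

Define recursively
$$f_k=a\#b_k-ab_k,\qquad\partial_tb_{k+1}+ab_{k+1}=-f_k,\qquad b_{k+1}(0)=0 .$$
Then $b_k\in\mathcal P^{-k}$, $\partial_tb_k\in\mathcal P^{m-k}$ and $f_k\in\mathcal P^{m-1-k}$. The operator $B_J=\sum_{k\le J}b_k(t,x,D)$ satisfies $B_J(0)=\mathrm{Id}$ and $(\partial_t+A)B_J=f_J(t,x,D)$. By (18), for every $s$,
$$\sup_t\|E(t)-B_J(t)\|_{H^s\to H^{s+J+1-m}}<\infty .\tag{19}$$

The constant basis functions satisfy (2) trivially. Any other $\psi_\alpha$ has its spectrum in $|\xi|\asymp2^j$, where $j=j_\alpha$. For $J$ large, (19), the equation and the Sobolev embedding give
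$$\|(E-B_J)\psi_\alpha\|_{C^1(\mathcal X)}\lesssim2^{-mMj}.$$
This error satisfies (2), because $1+2^{mj}t+2^j|x-x_\alpha|\lesssim2^{mj}$ on $\mathcal X$.

For $b\in\mathcal P^r$ we have
$$b(t,x,D)\psi_\alpha(x)=\sum_{n\in\mathbb Z^d}(2\pi)^{-d}\int e^{i2^j(x-x_\alpha+n)\cdot\xi}\,b(t,x,2^j\xi)\,\widehat{\psi^e}(\xi)\,d\xi .\tag{20}$$
Integration by parts bounds this by $C_M2^{jr}(1+2^{mj}t+2^j|x-x_\alpha|)^{-M}$. The operators $B_J$, $\partial_tB_J$ and $\nabla_x\circ B_J$ have symbols in $\mathcal P^0$, $\mathcal P^m$ and $\mathcal P^1$ respectively. This proves (2). The expansion $Eh=\sum h_\alpha U_\alpha$ for smooth $h$ follows from (18).

In the limit of Condition 1.1(iii), the error term, the terms $b_k$ with $k\ge1$, and the terms of (20) with $n\ne0$ all tend to zero. The function $t\mapsto b_0(2^{-mj}t,x,2^j\xi)$ solves a linear differential equation with matrix $2^{-mj}a(2^{-mj}t,x,2^j\xi)$. By the symbol bounds, $\sigma$ is smooth, and this matrix tends to $\sigma(z,\xi)$ locally uniformly in $t$ and $\xi\neq0$ as $j\to\infty$ and $x\to z$. So the solution tends to $e^{-t\sigma(z,\xi)}$, which proves (iii).

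Each constant above depends only on the parabolicity constants and finitely many seminorms of $a$. ∎

### 5.2 Proof of Theorem 1.7

Let $E_{\theta,\theta'}$ be the solution operator of $A_{\theta,\theta'}$, so that
$$u_\theta-u_{\theta'}=E_{\theta,\theta'}(\theta-\theta').\tag{21}$$
Suppose that strongly parabolic symbols $a_n$ converge to a strongly parabolic symbol $a$. Since $(\partial_t+A_n)(E_n-E)h=(A-A_n)Eh$, the estimate (18) gives numbers $\epsilon_n\to0$ with
$$\|(E_n-E)(t)h\|_{H^s}\le\epsilon_n\,t\,\|h\|_{H^{s+m}},\qquad s\in\{0,d\}.\tag{22}$$

(i) By (21) and (22), $(u_{\theta_0+rh}-u_{\theta_0})/r$ converges uniformly on $\mathcal X$ to $E_{\theta_0,\theta_0}h$ as $r\to0$. So $\mathbb I=E_{\theta_0,\theta_0}$, and Proposition 5.1 applies.

(ii) We have $\|v\|_\infty^2\lesssim\|v\|_{L^2}\|v\|_{H^d}$ and $\|\psi_\alpha\|_{H^s}\asymp2^{j_\alpha(s-d/2)}$. Hence (22) gives $|(E_n-E)\psi_\alpha|\lesssim\epsilon_n2^{mj_\alpha}t$. Taking the geometric mean with (2), for $M=2M_0+1$, gives
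$$|(E_n-E)\psi_\alpha|\lesssim\epsilon_n^{1/2}\,\Phi_{Q_\alpha}.$$
By Lemma 3.1, the map $(\theta,\theta')\mapsto E_{\theta,\theta'}$ is therefore continuous in the operator norm $\mathcal H_w\to L^2_\lambda$. Each of these operators is bounded below, by Propositions 5.1 and 3.4. Their norms and lower bounds are continuous and positive, hence bounded above and away from zero on compact sets. Taking $\theta=\theta'$ gives the first claim, and (21) gives the second.

(iii) Let $E=E_{\theta_0,\theta_0}$. In the $L^2$ pairing, the information operator is $\Pi\mathbb F_0\Pi$, where
$$\mathbb F_0=\int_0^1E(t)^*\,\varrho(t,\cdot)\,\mathcal I_\varepsilon\,E(t)\,t^{2\kappa/m-1}dt .$$
Integration against $t^{2\kappa/m-1}dt$ maps $\mathcal P^r$ into $S_{1,0}^{r-2\kappa}$. By (19) and the calculus, $\mathbb F_0$ equals $q_0(x,D)$ plus an operator that gains $2\kappa+1$ derivatives, where
$$q_0=\int_0^1b_0^*\,\varrho\,\mathcal I_\varepsilon\,b_0\,t^{2\kappa/m-1}dt .$$
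We have $|b_0v|\ge e^{-Ct\langle\xi\rangle^m}|v|$ for $v\in\mathbb C^p$, and $\varrho$ is bounded away from zero near $t=0$. So $q_0\ge c\langle\xi\rangle^{-2\kappa}$.

The symmetric operator $\mathbb F'=\Pi\mathbb F_0\Pi+(1-\Pi)\langle D\rangle^{-2\kappa}$ therefore has an elliptic leading symbol. It has a two-sided inverse modulo operators that gain one derivative. Hence $\mathbb F':H^s\to H^{s+2\kappa}$ is Fredholm, and its kernel consists of smooth functions. For smooth $h$,
$$\langle\mathbb F'h,h\rangle=\|\Pi h\|^2_{\rm LAN}+\|(1-\Pi)h\|^2_{H^{-\kappa}} .$$
The design satisfies (4), so Corollary 1.5(ii) shows that the kernel is trivial. By symmetry, so is the cokernel. Since $\mathbb F'$ commutes with $\Pi$, its restriction $\Pi H^s\to\Pi H^{s+2\kappa}$ is a homeomorphism. ∎

### 5.3 Reaction-diffusion, quasi-linear and Navier-Stokes equations

In both examples, $\Theta$ is any open subset of $\mathcal V_0$ on which smooth solutions exist up to time one and depend continuously on $\theta$ in $C^\infty(\mathcal X)$. For the two equations studied by Konen (2026), with smooth forcing, the classical theory allows $\Theta=\mathcal V_0$.

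**Example 5.2.** Consider
$$\partial_tu+\mathcal N\big(t,x,(\partial_x^\gamma u)_{|\gamma|\le m}\big)=0,$$
with $\mathcal N$ smooth and $\mathcal V_0=C^\infty$. Let $\mathcal N_\gamma$ be the Jacobian of $\mathcal N$ with respect to $\partial_x^\gamma u$. Assume that $\sum_{|\gamma|=m}\mathcal N_\gamma\,(i\xi)^\gamma$ has positive definite Hermitian part, for all arguments and all $\xi\ne0$. Then Condition 1.6 holds with
$$A_{\theta,\theta'}=\sum_{|\gamma|\le m}\Big(\int_0^1\mathcal N_\gamma\big[ru_\theta+(1-r)u_{\theta'}\big]\,dr\Big)\partial_x^\gamma .$$
This covers reaction-diffusion systems, uniformly parabolic quasi-linear diffusions, and the Cahn-Hilliard and Kuramoto-Sivashinsky equations.

**Example 5.3.** Let $p=d\ge2$, let $\Pi$ be the Leray projection, and let $\mathcal V_0=\Pi C^\infty$. Any non-zero real divergence-free $\phi\in\mathscr A$ satisfies Condition 1.1(i). Consider the Navier-Stokes equations with viscosity $\nu_0>0$ and smooth forcing $f$:
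$$\partial_tu-\nu_0\Delta u+\Pi[(u\cdot\nabla)u]=\Pi f .$$
With $\bar u=(u_\theta+u_{\theta'})/2$, Condition 1.6 holds for
$$A_{\theta,\theta'}U=-\nu_0\Delta U+\Pi\big[(\bar u\cdot\nabla)U+(U\cdot\nabla)\bar u\big].$$
Indeed, $\Pi$ is a Fourier multiplier with symbol in $S^0_{1,0}$, so the second term has order one. Here $m=2$ and $\sigma=\nu_0|\xi|^2\,\mathrm{Id}$.
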